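# When Can Graph Canonization Be Stable? A Dichotomy with Two Obstructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical node labels make a graph neural network (GNN) fully expressive, but one edit to a graph can change most of its canonical form. Dong et al. (2023) exhibited this instability for individualization-refinement algorithms and recovered stability for datasets whose nodes have shared identities. We determine when stability is possible without such identities. Let a class of graphs be closed under topological minors. If its treewidth and its second-largest degree are bounded, it has a deterministic polynomial-time canonization in which every edit changes only polylogarithmically many entries of the canonical form. Otherwise, under every canonization, some edit changes $\Omega(\sqrt n)$ entries. In particular, graphs of bounded degree and treewidth admit positional encodings that are complete, computable in polynomial time, and stable up to a polylogarithmic factor.

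## 1 Introduction

A graph canonization numbers the nodes so that isomorphic graphs become equal. A GNN that receives these numbers as positional encodings can distinguish all non-isomorphic graphs. For learning, one also wants similar graphs to remain similar after they have been numbered.

Dong et al. (2023) identified the tension between these goals. They showed that recolouring one node can shift every label produced by individualization-refinement. They proposed *universal graph canonization*, in which labels agree on common subgraphs, and gave a sufficient condition for it. The condition requires identities shared across the dataset, such as gene names or brain regions. It leaves open whether anonymous graphs, such as molecules, can be canonized stably by some other method.

We answer this question for every class closed under topological minors. The *stretch* of a canonization is the largest factor by which it increases edit distance. The optimal stretch is either polylogarithmic or at least of order $\sqrt n$. There are exactly two obstructions to the first case: large walls and pairs of large stars.

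The main work is the upper bound. A stable labeling calls for a recursive decomposition that changes little under edits. The decomposition cannot use node names, and on a symmetric region such as a long ladder there may be no invariant place to cut. We show that, for bounded degree and treewidth, sparse invariant cuts can be chosen locally everywhere except in regions that repeat a single tile along a line. We describe those regions by counting their tiles, and then rebuild a labeled graph from counts alone.

Our contributions are as follows. 1) We construct a canonization of stretch $O(\log^9 n)$ for graphs of bounded degree and treewidth, and a polynomial-time version of polylogarithmic stretch. The guarantee is deterministic and holds for all pairs of graphs. 2) We extend it to graphs with one node of arbitrary degree, and prove that all remaining classes closed under topological minors require stretch $\Omega(\sqrt n)$. 3) We derive stable, fully expressive GNNs and an approximate universal canonization that does not depend on a dataset.

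### 1.1 Other Related Works

Polynomial-time canonization is known for bounded degree (Babai and Luks, 1983), bounded treewidth (Lokshtanov et al., 2017), and every class excluding a topological minor (Grohe and Marx, 2015). These results do not compare the forms of different graphs. Dynamic tree decompositions (Korhonen, 2025) change little under updates, in an amortized sense, but depend on node names and update history.

For point clouds, Zhang et al. (2020) and Dym et al. (2024) show that continuous canonization is impossible, and Sverdlov et al. (2026) relate the regularity of a canonization to generalization. Our lower bound is a discrete, quantitative version of the obstruction for two unordered points in the plane.

The closest positive result that we know is the memoryless assignment theorem of Berger et al. (2020). In our language, it gives stretch $O(\log^2 n)$ for coloured graphs *without edges*. We use it in the last step.

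Locally consistent parsing gives stable decompositions of strings (Sahinalp and Vishkin, 1994; Mehlhorn et al., 1997; Birenzwige et al., 2020). Counting the resulting fragments gives embeddings of strings and ordered trees (Cormode and Muthukrishnan, 2007; Garofalakis and Kumar, 2005). We borrow both ideas. Our setting has no given order, and our output must be an isomorphic copy of the input.

## 2 Graph Canonization and Its Stability

### 2.1 Graph Distance and Stretch

Graphs are simple, and nodes have colours in $[n^2]$. For a class $\mathcal C$ of uncoloured graphs, $\mathcal C_n$ consists of all colourings of its $n$-node members.

An *edit* inserts an edge, deletes an edge, or recolours a node. For graphs on the same node set, $\operatorname{ham}(G,H)$ counts their differing edges and colours. The edit distance is
$$d(G,H)=\min_\pi \operatorname{ham}(G,\pi(H)),$$
where $\pi$ ranges over node bijections. This is the distance of Dong et al., with the number of differing edges in place of the Frobenius norm.

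**Definition 2.1 (Stretch).** A *canonization* of $\mathcal C_n$ maps each $G$ to an isomorphic graph $f(G)$ on $[n]$, with $f(G)=f(H)$ whenever $G\cong H$. Its *stretch* is the least $C$ such that
$$\operatorname{ham}(f(G),f(H))\le C\,d(G,H)\qquad\text{for all }G,H\in\mathcal C_n.$$

The inequality $d(G,H)\le\operatorname{ham}(f(G),f(H))$ always holds. In a class closed under edge deletion, it suffices to bound the effect of one edit, because a shortest edit sequence can perform its deletions first.

### 2.2 A Dichotomy for Stable Canonization

A class is closed under *topological minors* if it is closed under deleting nodes, deleting edges, and suppressing nodes of degree two. Every minor-closed class is an example. The *second-largest degree* of a graph is the second entry of its nonincreasing degree sequence.

**Theorem 2.2.** Let $\mathcal C$ be closed under topological minors.

**(a)** If treewidth and second-largest degree are bounded on $\mathcal C$, then $\mathcal C_n$ has a canonization of stretch $O(\log^9 n)$. For an absolute constant $c_0$, a canonization of stretch $O(\log^{c_0}n)$ is computable in deterministic polynomial time.

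**(b)** Otherwise, every canonization of $\mathcal C_n$ has stretch $\Omega(\sqrt n)$, even when only three colours are used. If the second-largest degree is unbounded, the stretch is $\Omega(n)$.

The proof is in Appendix E. For example, outerplanar graphs of bounded degree fall under (a). Forests, and planar graphs of maximum degree three, fall under (b).

A logarithmic loss is unavoidable. A canonization of edgeless graphs assigns any set of at most $n-1$ distinct colours from $[3n]$ to $n$ slots, with a blank colour filling the unused slots. Such an assignment must move $\Omega(\log n)$ elements on some update (Li et al., 2023, Theorem 1.5).

Both obstructions in (b) come from one lemma, proved in Appendix A.

**Lemma 2.3.** Let $H$ be a connected graph on $N$ nodes in which deleting any $s$ or fewer edges leaves a component with more than $2N/3$ nodes. Consider all colourings with three colours of two disjoint copies of $H$. Every canonization of these graphs has stretch at least $\frac14\min\{s,N/6-3\}$. The same holds if an isolated node is added.

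## 3 Stable Graph Canonization

Fix $k\ge2$. Let $\mathcal G_k$ consist of the graphs with at most $n$ nodes, maximum degree and treewidth at most $k$, and colours of $O(\log n)$ bits. Implicit constants depend only on $k$ and the constant in this bit length. Put $\ell=\log_2n$ and $\lambda=\log^*n$. The notation $O^*$ also hides a constant power of $\lambda$.

**Theorem 3.1.** The $n$-node graphs in $\mathcal G_k$ have a canonization of stretch $O^*(\ell^8)$. They have a polynomial-time canonization of stretch $O(\ell^{c_0})$.

The proof, completed in Appendix D, combines the three results below.

### 3.1 Invariant Cuts at One Scale

Write $\partial X$ for the set of edges leaving a node set $X$. An *$(a,s)$-piece* is a connected node set $X$ with $|\partial X|\le a$ and $|X|\le s$.

The *$(a,s)$-view* of $v$ is the subgraph induced by the union of all $(a,s)$-pieces containing $v$. It is rooted at $v$ and records each node's colour and degree in $G$. A rule is *$s$-local* if the $(O(1),O(s))$-view of $v$ determines its output at $v$ and at the edges incident with $v$. Isomorphisms of views, including views in different graphs, must preserve this output.

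A family of edges or node sets is *$t$-sparse* if every $(a,s)$-piece meets $O(1+a+s/t)$ of its members.

A *tile* $P$ is a connected coloured graph with an ordered list of left half-edges and an equally long ordered list of right half-edges. A *$P$-run* in $G$ is a sequence of disjoint node sets, each of which is, with its boundary edges, a copy of $P$. The right edges of each copy must be the left edges of the next, in order. We write $P^\infty$ for the two-way infinite run.

**Theorem 3.2.** For every power of two $t$, there are $t\lambda$-local rules on $\mathcal G_k$ that select an edge set $F$ and assign a tile $\omega(v)$ to some nodes, with the following properties.

1. $F$ is $t$-sparse, and its edges join different components of $G-F$.
2. Every component $Y$ of $G-F$ has $|\partial Y|=O(1)$. Either $|Y|=O(t)$, or $\omega$ has a constant value $P$ on $Y$ and a $P$-run in $Y$ covers all but $O(t)$ of its nodes.
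3. Every assigned tile has between $t$ and $O(t)$ nodes, and $O(1)$ half-edges.

The rules and the runs are computable in polynomial time.

Appendix B gives the proof. It first equips long narrow regions with coordinates that are intrinsic up to translation and reflection. These regions can then be parsed as words. Elsewhere, only a bounded number of locally optimal cuts compete, and all of them can be used.

### 3.2 From Cuts to Labels

A *grammar* is an acyclic system of symbols, each with a model graph. Each nonterminal symbol has one *production*: an ordered partition of its model into parts, each identified with the model of another symbol. Its *arity* is the number of parts. The terminal symbol $\bullet$ is a single node whose colour has been forgotten. Its parent is always a single coloured node.

Expanding a start symbol for each component of $G$ gives a derivation forest. Let $N_G(\sigma)$ count the occurrences of $\sigma$ in this forest.

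**Lemma 3.3.** There is a grammar with a start symbol for each isomorphism type of connected graph in $\mathcal G_k$ such that:

1. Every occurrence of a symbol covers a node set with $O^*(\ell)$ boundary edges.
2. If $G,G'\in\mathcal G_k$ differ by one edit, then
$$\sum_\sigma \operatorname{arity}(\sigma)\,|N_G(\sigma)-N_{G'}(\sigma)|=O^*(\ell^4).$$

Symbols have encodings of polynomial length, and derivations are computable in polynomial time.

**Lemma 3.4.** For sets $S$ of at most $n$ binary strings of a fixed length $n^{O(1)}$, there are bijections $\beta_S:S\to[|S|]$ such that an insertion changes the values of $O(\ell^3)$ other strings. Bijections with $\ell^{O(1)}$ changes are computable in polynomial time.

These lemmas are proved in Appendices C and D. To canonize $G$, we create $N_G(\sigma)$ numbered instances of each symbol and use Lemma 3.4 to attach children to parents. The instances of $\bullet$ are the labels $1,\dots,n$.

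### 3.3 GNNs with Stable Canonization

**Corollary 3.5.** Let $f$ be either canonization of Theorem 3.1, let $C$ be its stretch, and let $G,H\in\mathcal G_k$ have $n$ nodes.

1. If $G$ and $H$ have a common induced subgraph on $n-r$ nodes, then $f(G)$ and $f(H)$ are identical on a set of $n-O(Cr)$ labels.
2. Let $g$ be a message-passing GNN with $\Lambda$ layers, final node states of norm at most $B$, and sum readout. With the labels of $f$ as positional encodings,
$$\|g(G)-g(H)\|=O(Bk^\Lambda C)\,d(G,H).$$
Some such network with one layer distinguishes all non-isomorphic inputs.

The first statement is an approximate universal graph canonization for all datasets at once. The proof is in Appendix E.

## 4 Conclusion and Discussions

Among classes closed under topological minors, large walls and pairs of large stars are the only obstructions to canonization with polylogarithmic stretch. When both are absent, completeness, stability and polynomial running time are compatible without shared node identities.

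The construction is theoretical. Its constants and the exponent of its running time grow quickly with $k$, and we have not optimized the power of $\log n$. It remains open whether the stretch can depend polynomially on $k$, and whether $\sqrt n$ is the correct order for planar graphs of bounded degree.

## Appendix A. Proof of Lemma 2.3

Let $f$ have stretch $C$. We may assume $N\ge18$ and $4C\le s$. Put $r=\lfloor N/4\rfloor$ and fix two disjoint lists of $2r$ nodes of $H$. For $x\in\{-r,\dots,r\}^2$, define $H_x$ by giving colour $i$ to the first $r+x_i$ nodes of list $i$, and colour 3 to all other nodes. Let $G_x=H_x\sqcup H_{-x}$, with an isolated node of colour 3 if required. Then $f(G_x)=f(G_{-x})$.

Call $x,y$ adjacent if $\|x-y\|_\infty\le1$. Their forms then differ by at most $4C\le s$ edits. Call the label sets of the two large components of a form its *halves*. By the hypothesis on $H$, each half of $f(G_x)$ shares more than $2N/3$ labels with a half of $f(G_y)$. This matches the halves bijectively.

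These matchings are consistent on three pairwise adjacent points. Indeed, two halves matched to the same third half share more than $N/3$ labels, whereas unmatched halves share fewer. Every closed walk in the square contracts through such triangles. We can therefore choose a half $A_0$ and transport it to a half $A_x$ of each $f(G_x)$, independently of the path. A path from $0$ and its negative give the same sequence of forms, so $A_x=A_{-x}$.

For $x\ne0$, put $\epsilon(x)=1$ if $A_x$ carries $H_x$, and $\epsilon(x)=-1$ if it carries $H_{-x}$. This function is odd. Hence there are adjacent points $x,y$ on the boundary of the square with $\epsilon(x)=1$ and $\epsilon(y)=-1$. In the matched halves $A_x,A_y$, the counts of some colour differ by at least $2r-1$. They can differ by at most $N/3+4C$. Thus $4C\ge N/6-3$. ∎

## Appendix B. Proof of Theorem 3.2

### Preliminary 1: Cells and locality

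We often use the following observation.

**(P)** Given disjoint connected sets of at least $t$ nodes each, an $(a,s)$-piece meets at most $a+s/t$ of them. Each set that it meets is contained in it or contains one of its boundary edges.

The union of an $(a,s)$-piece and an intersecting $(a',s')$-piece is an $(a+a',s+s')$-piece. Consequently, a bounded composition of $s$-local rules is $s$-local.

**Lemma B.1.** There is a constant $K_0\ge k$ such that, for every $t\ge1$, each $G\in\mathcal G_k$ has a $t$-sparse partition into $(K_0,t)$-pieces. We call them *cells*.

*Proof.* Bounded degree and treewidth give bounded carving width (Bienstock, 1990). That is, there is a rooted binary tree with leaf set $V(G)$ in which the leaves below any tree node have boundary at most $\kappa=O(k^2)$. Put $K_0=2\kappa+k$.

Let $Z$ be connected. Give a node of $Z$ weight 1 if it has a neighbour outside $Z$, and weight $1/t$ otherwise. Other leaves have weight zero. Repeatedly delete a lowest tree node whose remaining subtree weighs more than 1. Then also delete all lowest common ancestors of deleted nodes.

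There remain $O(1+|\partial Z|+|Z|/t)$ subtrees, each of weight at most 1 and adjacent to at most two deleted nodes. Their leaves in $Z$ form sets of size at most $t$ and boundary at most $K_0$. Each set has at most $K_0$ components. Thus $Z$ can be partitioned into $O(1+|\partial Z|+|Z|/t)$ many $(K_0,t)$-pieces.

Choose a partition of $G$ into as few $(K_0,t)$-pieces as possible. The cells meeting an $(a,s)$-piece have a connected union $Z$, and at most $a$ of them are not contained in that piece. Hence $|Z|\le s+at$ and $|\partial Z|\le a+aK_0$. Repartitioning $Z$ and using minimality proves sparsity. ∎

Cells are used only in the analysis. By the lemma, a family is $t$-sparse as soon as each cell meets $O(1)$ members. We also need three facts about views.

**(L1)** For constant $a$, an $(a,s)$-view lies in an $(O(1),O(s))$-piece. Indeed, each piece in the view meets $O(1)$ cells of scale $s$, and the adjacency graph of cells has degree at most $K_0$.

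**(L2)** Suppose $G'$ arises from $G$ by edge deletions and recolourings. A node $v$ outside the $G'$-views of all touched nodes has the same view in both graphs. Indeed, its $G'$-pieces contain no touched node, so they are $G$-pieces. Within any $G$-piece containing $v$, the $G'$-component of $v$ is a $G'$-piece. It contains no touched node, so it is the whole piece.

**(L3)** Suppose $|P|\ge t$ and $s\ge t$. Apart from $O(s/t)$ tiles at each end of a $P$-run, the $(O(1),O(s))$-views agree with those in $P^\infty$, by (P). We call these interior tiles *regular* at scale $s$. On them, an $s$-local rule has a periodic output depending only on $P$.

### Preliminary 2: Intrinsic coordinates

Put $K=K_0+k$ and $m=4000(K+1)$. Let $\tau$ be a power of two, and put $D=8(K+1)\tau$.

A *$\tau$-corridor* is a sequence $X_{-m},\dots,X_m$ of disjoint $(2K,4\tau)$-pieces, called *slabs*, such that:

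- each slab has at least $\tau$ nodes;
- consecutive slabs are joined by between 1 and $K$ edges, and other pairs by none;
- only the two end slabs may have neighbours outside the corridor.

We write $X_{\le i}$ and $X_{[i,j]}$ for unions of slabs. A *split* is a partition $(L,R)$ of the corridor into connected sets, with $X_{-m}\subseteq L$, $X_m\subseteq R$, and at most $K$ edges between $L$ and $R$. The *position* of a node outside the end slabs is
$$\pi(v)=\min\{|L|:v\in L\}-\min\{|R|:v\in R\},$$
where both minima range over splits.

The set $L$ meets an initial segment of slabs, $R$ meets a final segment, and at most $K$ slabs meet both. For $v\in X_i$, the first minimum is at most $|X_{\le i}|$. Every minimizer therefore satisfies
$$X_{\le i-K}\subseteq L\subseteq X_{\le i+K}. \tag{1}$$
The symmetric statement holds for $R$. With $z_i=|X_{\le i}|-|X_{\ge i}|$, this gives
$$|\pi(v)-z_i|\le4K\tau,\qquad 2\tau\le z_{i+1}-z_i\le8\tau. \tag{2}$$
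In particular, the positions of adjacent nodes differ by at most $D$.

**Lemma B.2.** Suppose $v\in X_i\cap Y_j$ for two $\tau$-corridors $X,Y$, with $|i|,|j|\le m/2$. The set of nodes whose position is within $20D$ of that of $v$ is the same in both corridors. Their positions relative to $v$ agree up to a common sign.

*Proof.* Put $a=100(K+1)$ and $M=X_{[i-2a,i+2a]}$. By (P), $M$ together with its two neighbouring slabs meets at most $2K+16a+12$ slabs of $Y$. It therefore lies in $Y$, more than $K+1$ slabs from either end. Also by (P), $Y_j\subseteq M$.

Every component of $Y\setminus M$ has a neighbour in $M$, so it contains $X_{i-2a-1}$ or $X_{i+2a+1}$. Since $Y_j$ separates the ends of $Y$, there are exactly two components, one containing each end. Contracting them gives the same graph as contracting the two components of $X\setminus M$. After possibly reversing $Y$, splits whose cut edges lie in $M$ correspond in the two corridors. Corresponding left sides differ in size by a constant, and so do right sides.

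Let $u\in X_{[i-a,i+a]}$. By (1), its minimizing splits in $X$ cut only edges in $M$. Its minimizing splits in $Y$ cut only edges within the $2K+3$ slabs of $Y$ centred at $u$. By (P), these meet at most $10K+12\le a$ slabs of $X$, so they too lie in $M$. Hence $\pi_Y-\pi_X$ is constant on $X_{[i-a,i+a]}$.

By (2), this set contains every node within $20D$ of $v$ in $X$. Exchanging the corridors gives the reverse inclusion. ∎

### Step 1: Tracks

A *station* is a nonempty level set $\pi^{-1}(x)$ of a $\tau$-corridor, where $|x-z_0|\le2D$. By Lemma B.2, two stations are equal or disjoint. Link two stations if they are consecutive nonempty level sets in a corridor defining one of them. The length of the link is their difference in position, which is at most $D$.

By Lemma B.2, links and lengths do not depend on the corridor, and each station has at most one link on each side. Stations thus form disjoint paths and cycles, called *$\tau$-tracks*. An orientation gives integer positions along a track, modulo its length in the cyclic case. Within $20D$ of a station, and up to the ends of the track, its nodes and positions are exactly those of a corridor. Every track has length at least $2D$, and cyclic tracks have length greater than $30D$. Stations and links are $\tau$-local.

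**(T1)** A node at least $D$ from the ends of its track has all its neighbours on the track, within distance $D$. Every interval of length $D$ in a track contains a slab that meets every path crossing the interval. Both statements follow from (2).

**(T2)** An $(a,s)$-piece containing a track node $v$ stays on the track within distance $O((a+1)\tau+s)$ of $v$, unless an end is within that distance. This follows by applying (P) to the slabs in (T1).

**(T3)** A track interval of length $s$ lies in an $(8K,O(s+\tau))$-piece. Take its union with the corridors defining its first and last stations. By (T1), only those corridors contribute boundary edges. The union is connected, since nodes in equal or linked stations are joined through slabs within distance $2D$ of them.

**(T4)** A family of stations with $O(1)$ members per track interval of length $D$ is $\tau$-sparse. Indeed, by (P) and (2), a cell meeting a station lies within $2D$ of it in its corridor. The stations in this range belong to $O(1)$ track intervals, because every track has length at least $2D$.

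### Step 2: Marks and runs

Orient a track and, if it is cyclic, unroll it into an infinite periodic graph. Put $w=7(K^2+1)D$. The *letter* at an integer $x$ is the isomorphism type of the subgraph on positions $[x-w,x+w]$. Each node carries its colour and its position relative to $x$. Use a dummy letter if this interval is not contained in the track. Letters have encodings of length $n^{O(1)}$.

The next lemma is a standard form of locally consistent parsing.

**Lemma B.3.** A shift-invariant rule reading $O(\tau\lambda)$ nearby letters marks positions more than $\tau$ apart. In every unmarked interval, after removing $O(\tau)$ positions at each end, all subwords of length $2\tau$ have the same least period $p\le\tau$.

*Proof.* Call a position *eligible* if the word of length $2\tau$ starting there has no period at most $\tau$. Eligible positions at distance at most $\tau$ start different words.

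Begin with all eligible positions. For $r=1,2,4,\dots,\tau$, join survivors at distance at most $r$ and retain a maximal independent set. Before this round, survivors are more than $r/2$ apart. The graph is thus a union of oriented paths, properly coloured by their words. Cole and Vishkin's algorithm finds the independent set in $O(\lambda)$ local steps. Mark the final survivors.

Every eligible position is within $2\tau$ of a mark. In an interval without eligible positions, consecutive words overlap in $2\tau-1$ letters and have least periods $p,p'\le\tau$. By Fine and Wilf (1965), a word of length at least $p+p'-1$ with both periods has period $\gcd(p,p')$. Hence $p=p'$. ∎

**Lemma B.4.** Suppose a track interval of length at least $10D$ has no dummy letters, and all its subwords of length $2\tau$ have least period $p\le\tau$. Then a $P$-run covers it, apart from $O(\tau)$ positions at each end. The tile has between $\tau$ and $O(\tau)$ nodes and at most $2K$ half-edges. It is determined by any $2\tau$ consecutive letters, independently of orientation.

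*Proof.* We first define intrinsic cuts. By (T1), the subgraph on an interval of length $D$ has a unique component with neighbours on both sides of the interval. Call it the *core*. It contains a slab.

In the subgraph on $[x-2D,x+2D]$, take the minimum edge cut between the cores of $[x-2D,x-D]$ and $[x+D,x+2D]$ that is closest to the first core. Call it $\gamma_x$. It is unique by submodularity. It has at most $K$ edges, because a cut between consecutive slabs separates the cores.

In a surrounding corridor, every minimal path between the cores stays in $[x-2D,x+2D]$. Thus $\gamma_x$ is also a minimum cut there. Both cores are connected, so its sides are connected and form a split.

Let $q\le7D$ be the least multiple of $p$ that is at least $6D$. The part between $\gamma_x$ and $\gamma_{x+q}$ contains a slab. Each of its nodes reaches that slab within the part, because the sides of both splits are connected. The part is therefore connected and has the required size and boundary.

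It remains to order the cut edges consistently. Choose the least letter of the interval over both orientations, and orient the track accordingly. It occurs at positions $x_i=x_0+iq$. Fix a model $M$ of this letter, and let $M_r$ be its restriction to $[-rq,rq]$. For $r\ge1$, let $\Gamma_r$ be the group of permutations of $\gamma_0$ induced by automorphisms of $M_r$. These groups decrease and have order at most $K!$. Take the least $r$ with $\Gamma_r=\Gamma_{r+1}$; then $r\le K^2$.

Fix an ordering $o$ of $\gamma_0$. An ordering of $\gamma_{x_i}$ is *good* if it is the image of $o$ under an isomorphism from $M_r$ to the corresponding window at $x_i$. It is then also the image under an isomorphism from $M_{r+1}$: take any such isomorphism and correct it using $\Gamma_r=\Gamma_{r+1}$.

By periodicity, the window of radius $rq$ at position $q$ in $M_{r+1}$ is isomorphic to $M_r$. Fix a good ordering $o'$ of its cut $\gamma_q$. Let $P$ be the part of $M$ between $\gamma_0$ and $\gamma_q$, with orderings $o,o'$.

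Given a good ordering at $x_i$, an isomorphism from $M_{r+1}$ realizing it maps $P$ onto the next part, and maps $o'$ to a good ordering at $x_{i+1}$. Induction gives the run. The choices defining $P$ depend only on $p$ and the least letter. ∎

### Step 3: Locked sets

Put $T_0=t$. For $1\le j\le K$, let $\tau_j$ be the least power of two that is at least $KT_{j-1}$, and put $T_j=3(2m+5)\tau_j$. Let $T=KT_K+t+1$. All these numbers are $\Theta(t)$.

A set is *wide* if no $(K_0,t)$-piece contains it. A wide $(K,T)$-piece $B$ is *locked* if every connected $B'\supsetneq B$ with $|B'\setminus B|\le t$ has $|\partial B'|>|\partial B|$. Components of $G$ with at most $t$ nodes also count as locked.

**Lemma B.5.** The locked sets are $t$-sparse.

*Proof.* We use the bound on important cuts (Cygan et al., 2015, Theorem 8.11). For disjoint node sets $A,A'$, consider the sets that contain $A$, avoid $A'$, and have a node of $A$ in every component. Such a set is *important* if every strictly larger one has a strictly larger boundary. At most $4^K$ important sets have boundary at most $K$.

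Fix cells of scale $t$, and call the endpoints of edges between cells *portals*. Small components are disjoint, so consider only wide locked sets. Those meeting a given cell all lie within $O(1)$ cells. There are therefore $O(1)$ possibilities for the portals in such a set $B$.

Since $B$ is wide and connected, every component of its intersection with a cell $Z$ contains a portal. In $G[Z]$, the set $B\cap Z$ is important between the portals in $B$ and the other portals. Otherwise we could enlarge $B$ inside $Z$ without increasing its boundary. Each intersection thus has at most $4^K$ possibilities. ∎

**Lemma B.6.** Every node lies in a locked set, or in a $(K,T+t)$-piece containing a $\tau_j$-corridor for some $j\le K$.

*Proof.* Take a maximal $(K_0,t)$-piece containing the node. If it is a component, we are done. Otherwise add a neighbour, obtaining a wide $(K,t+1)$-piece $B_0$. While the current set is not locked and has at most $T$ nodes, enlarge it as in the definition. If no locked set is reached, we obtain connected sets
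$$B_0\subset\dots\subset B_r,\qquad |\partial B_i|\le K,\quad |B_i\setminus B_{i-1}|\le t,\quad T<|B_r|\le T+t.$$

A *strand* is a component of some $B_b\setminus B_a$. It has a neighbour in $B_a$, since $B_b$ is connected. Call it *$j$-thin* if each $\partial B_i$ contains at most $j$ edges incident with it. The set $B_r\setminus B_0$ has at most $K$ strands, so some $K$-thin strand has at least $T_K$ nodes.

We show by induction that a $j$-thin strand $S$ with at least $T_j$ nodes contains one of the required corridors. No strand is $0$-thin. For $j\ge1$, greedily choose $2m+5$ consecutive index intervals $(a,b]$ for which $S\cap(B_b\setminus B_a)$ has between $2\tau_j$ and $3\tau_j$ nodes. Each of these sets consists of at most $j$ strands.

Consider an interval other than the first and last. Call one of its strands *through* if it has a neighbour outside $B_b$. A *jump* is an edge incident with $S$ that joins $B_a$ to the complement of $B_b$. Since $S$ is connected, there is a through strand or a jump. Either contributes an edge to every $\partial B_i$ with $a\le i\le b$, so all other strands of this interval are $(j-1)$-thin.

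By induction we may assume that the $(j-1)$-thin strands have fewer than $T_{j-1}$ nodes each, and hence fewer than $\tau_j$ in total. They cannot fill the interval. It follows that there is no jump and exactly one through strand, which has at least $\tau_j$ nodes.

Form a slab from each through strand and the non-through strands of the next interval. As there are no jumps, those strands attach only to this through strand. The slabs are connected and have between $\tau_j$ and $4\tau_j$ nodes. Edges leaving a slab go only to the preceding or following slab, with between 1 and $j$ edges in each direction. Intervals $3,\dots,2m+3$ give a corridor. ∎

### Step 4: The cuts

Apply Lemma B.3 to both orientations of every $\tau_j$-track, for $j\le K$. The *anchors* are:

- the locked sets;
- the end stations of tracks;
- the first station at or after each mark on a track.

By Lemma B.5 and (T4), the anchors are $t$-sparse. By (T3), they are determined $t\lambda$-locally. Each lies in a $(4K,T)$-piece.

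Let $C_1$ be a sufficiently large constant. For an anchor $A$, let $U(A)$ be the union of all $(9K,C_1t)$-pieces meeting $A$. This set is connected and contains $A$. The *hull* $H(A)$ is the smallest minimizer of
$$|\partial H|+|H|/t\qquad\text{over }H\supseteq U(A).$$
It is unique by submodularity. The minimum is $O(1)$ by (L1), and a minimizer is connected. Thus each hull is an $(O(1),O(t))$-piece, determined locally by its anchor.

Put $F=\bigcup_A\partial H(A)$. This rule is $t\lambda$-local. By (L1) and the sparsity of anchors, only $O(1)$ hulls meet or are adjacent to any cell. This proves property 1. A component of $G-F$ inside a hull has $O(t)$ nodes and, by sparsity, $O(1)$ boundary edges.

Now let $Y$ be a component of $G-F$ outside all hulls, and let $v\in Y$. By Lemma B.6, a $(K,T+t)$-piece contains $v$ and a station. By (T2), either $v$ is on that station's track or an end of the track is within $O(t)$ of the station. In the second case, (T3) puts $v$ in the hull of the end station, provided $C_1$ is large. So $v$ lies on a track.

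Take *any* $\tau_j$-track containing $v$. Let $J$ be the maximal interval around $v$ with no anchor node, or the whole cycle if a cyclic track meets no anchor. By (T3), hulls cover $J$ to depth $C_2t$ at each end, where increasing $C_1$ makes $C_2$ as large as needed. By (T1), $Y$ lies in the remaining interval $J'$. We choose $C_2t$ larger than $w+20D$ plus the margins of Lemma B.3, for every $\tau_j$. Lemma B.4 then applies to $J'$ extended by $10D$ on each side. For a whole cycle, we use a run making slightly less than one turn.

Every hull contains an anchor, and anchors avoid $J$. By (T2), hulls therefore penetrate only $O(t)$ into $J$ from its ends. A whole cycle without anchor nodes is a component of $G$ and meets no hull. After discarding $O(1)$ tiles at each end, the run is incident with no edge of $F$, so it lies in one component of $G-F$. By (T3), the rest of $J$ lies in at most two $(O(1),O(t))$-pieces. Hence $|\partial Y|=O(1)$, and $Y$ either has $O(t)$ nodes or consists of the run and $O(t)$ other nodes.

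Define $\omega(v)$ to be the tile from Lemma B.4 for the least $j$ such that $v$ lies on a $\tau_j$-track. We have shown that every such track contains all of $Y$. Thus $j$ and the tile are constant on $Y$. This rule is $t\lambda$-local, and properties 2 and 3 follow.

**Running time.** Pieces with $O(1)$ boundary edges can be enumerated by listing those edges. Corridors are tuples of $O(1)$ such pieces. Locked sets and hulls can be found by the same enumeration. Letters, their models, and isomorphisms with prescribed action on a cut are computed by canonizing coloured graphs of bounded degree (Babai and Luks, 1983). All choices in a model are made lexicographically. ∎

## Appendix C. Proof of Lemma 3.3

Let $\rho$ be a sufficiently large constant power of two. Put $t_i=\rho^i$ and $h=\lceil\log_\rho n\rceil$. For $0<i<h$, let $F_i,\omega_i$ be given by Theorem 3.2 at scale $t_i$. Put $F_0=E(G)$ and $F_h=\varnothing$, with no tiles assigned. These choices also satisfy that theorem.

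The *level* of an edge is the largest $i$ for which it belongs to $F_i$. An *$i$-block* is a component of the subgraph formed by edges of level less than $i$. Thus $0$-blocks are nodes and $h$-blocks are components of $G$. Blocks are induced subgraphs by property 1. The *children* of an $(i+1)$-block are the $i$-blocks in it. The *type* of an $i$-block consists of $i$ and its isomorphism class, including colours and edge levels.

### Blocks have small boundary

An $i$-block lies in a component $Y$ of $G-F_i$. We show that $Y$ meets $O(\lambda)$ edges of $F_j$ for each $j>i$. If $|Y|=O(t_i)$, this follows from sparsity.

Otherwise, consider the tiles of its run that are regular at scale $t_j\lambda$. The rest of $Y$ consists of $O(1)$ many $(O(1),O(t_j\lambda))$-pieces, so it meets $O(\lambda)$ edges of $F_j$. By (L3), either none of the $r$ regular tiles meets $F_j$, or all do. In the latter case, sparsity gives
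$$r/2\le O(1+rt_i/t_j)\le O(1+r/\rho).$$
These constants do not depend on $\rho$. For large $\rho$, it follows that $r=O(1)$, and these tiles meet $O(1)$ edges of $F_j$.

Summing over $j$, every block has $O^*(\ell)$ boundary edges. From now on $\rho$ is fixed.

### Blocks have short descriptions

Fix $i<h$ and write $t=t_{i+1}$. For a tile $P$ assigned at this scale, the rules $F_0,\dots,F_i$ give a periodic assignment of levels to $P^\infty$. It can be read from any tile that is regular at scale $t\lambda$.

For a sufficiently large constant $c$, call $P$ *active* if every component of $P^\infty$ minus its level-$i$ edges meets at most $c$ tiles. A tile that never occurs regularly is declared inactive. We claim:

> If $P$ is inactive, then its regular tiles meet no edge of $F_i$, or every $P$-run has $O(1)$ regular tiles.

Indeed, suppose level $i$ occurs. Any two consecutive regular tiles form a connected set containing an edge of $F_i$. A component of $G-F_i$ that meets this set has a boundary edge inside it. Since its boundary has size $O(1)$, it meets at most $c$ regular tiles, for a suitable $c$. If the run has more than $c+1$ regular tiles, periodicity gives the same bound in $P^\infty$, and $P$ is active.

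For active $P$, let $Q_P$ be the union of the components whose first tile has index in $\{0,\dots,c-1\}$. Its translates by multiples of $c$ partition $P^\infty$, and only consecutive translates are adjacent. Let the *power* $Q_P^r$ be the graph induced by $r$ consecutive translates, with its levels. We have $|Q_P|=c|P|\ge t$. By the sparsity of $F_i$, the graph $Q_P$ consists of $O(1)$ of these components, and each power has $O(1)$ boundary edges in $P^\infty$.

**Claim.** Each $(i+1)$-block $X$ has a partition, chosen from its type alone, into $O^*(\ell)$ children and $O^*(\ell)$ powers that are unions of children. If $r_X(P)$ is the sum of the exponents of $Q_P$, then
$$\sum_{P\text{ active}}\Big|\,|Q_P|\,r_X(P)-|\{v\in X:\omega_{i+1}(v)=P\}|\,\Big|=O^*(\ell t). \tag{3}$$

*Proof.* Apply the rule of scale $t$ to a canonical copy of $G[X]$, regarded as a graph on its own. By (L1) and (L2), its views agree with those in $G$ outside $O^*(\ell)$ exceptional $(O(1),O(t\lambda))$-pieces, one for each node incident with $\partial X$.

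The block contains no edge of $F_{i+1}(G)$. Hence the rule selects only $O^*(\ell)$ edges of $G[X]$. We obtain $O^*(\ell)$ runs covering all but $O^*(\ell t)$ nodes.

Discard the tiles that are not regular. Also discard every tile incident with an edge whose given level differs from its level in $P^\infty$. A regular tile of this kind must meet an exceptional piece. By (P) and (L3), only $O^*(\ell)$ tiles are discarded, and the others form $O^*(\ell)$ stretches.

In each stretch with active $P$, take the largest power of $Q_P$ consisting of whole translates inside the stretch. It misses $O(t)$ nodes of the stretch and is a union of children of $X$.

Let $X_0$ be what remains of $X$ after removing these powers and all stretches that meet no level-$i$ edge. By the statement about inactive tiles, $X_0$ has $O^*(\ell t)$ nodes. Its boundary in $G$ has $O^*(\ell)$ edges. Applying sparsity to its components shows that it meets $O^*(\ell)$ edges of $F_i$. Since level-$i$ edges connect the children of $X$, only $O^*(\ell)$ children lie outside the powers.

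Finally, $\omega_{i+1}$ computed in $G[X]$ equals $P$ on each power of $Q_P$. All other nodes with an active value lie in $X_0$. The values computed in $G[X]$ and $G$ differ on $O^*(\ell t)$ nodes. This proves (3). ∎

### The grammar

The symbols are the block types, the triples $(i,P,j)$ with model $Q_P^{2^j}$, and $\bullet$. Their productions are as follows.

- An $(i+1)$-block produces its partition from the claim, with each power split according to the binary expansion of its exponent. Its arity is $O^*(\ell^2)$.
- For $j>0$, the symbol $(i,P,j)$ produces two copies of $(i,P,j-1)$.
- The symbol $(i,P,0)$ produces its $O(1)$ constituent $i$-blocks.
- A $0$-block produces $\bullet$.

The start symbol of a component is its $h$-block type. A power inside $X$ has at most $|\partial X|+O(1)$ boundary edges, so property 1 holds. Canonical copies and productions are computable in polynomial time.

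Suppose now that $G,G'$ differ by one edit. By symmetry, it is a deletion or a recolouring. By (L1), (L2) and sparsity, it changes $O(\lambda)$ edges of each $F_j$, and changes $\omega_j$ on $O(t_j\lambda)$ nodes. Thus $O^*(\ell)$ edges change level. For each $i$, all but $O^*(\ell)$ of the $i$-blocks are common to both graphs and have the same type. Block symbols therefore contribute $O^*(\ell\cdot\ell\cdot\ell^2)$ to the sum in property 2.

Fix $i$. The changed $(i+1)$-blocks cover the same node set in both graphs and contain $O^*(\ell^2)$ powers in total. Let $r(P)$ and $r'(P)$ be the sums of the exponents of $Q_P$ over these blocks. Summing (3) and using $|Q_P|\ge t$ gives
$$\sum_P|r(P)-r'(P)|=O^*(\ell^2).$$
A power of exponent $r$ yields exactly $\lfloor r/2^j\rfloor$ occurrences of $(i,P,j)$. Rounding contributes less than 1 per power, so for each $j$,
$$\sum_P|N_G(i,P,j)-N_{G'}(i,P,j)|=O^*(\ell^2).$$
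There are $O(\ell^2)$ pairs $(i,j)$, and these symbols have bounded arity. This proves property 2. ∎

## Appendix D. Proof of Lemma 3.4 and Theorem 3.1

### Proof of Lemma 3.4

We use Theorems 1 and 2 of Berger et al. (2020), in their version for varying set sizes. For a universe of size $U$, every subset $S$ of size at most $n$ can be assigned a bijection to $[|S|]$ so that an insertion changes $O(\log n\log(nU))$ values. Their explicit construction from dispersers changes $\log^{O(1)}(nU)$ values and runs in time polynomial in $n$ and $\log U$.

Our universe is exponentially large, so we first reduce it by the down-shifting operation of Alon (1983) and Frankl (1983). Process the coordinates in order. At coordinate $i$, change a string's 1 to 0 unless the resulting string is already present. This is injective. It makes the family closed under lowering coordinate $i$, and later steps preserve that property. The final family is thus closed downwards, so each final string has at most $\ell$ ones.

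Compare the process on a set before and after one insertion. At every stage, the larger family consists of the smaller family and one extra string $y$. Step $i$ acts identically on the common strings, except when $y_i=0$ and $y+e_i$ is common. In that case one common string is treated differently, and the extra string becomes $y+e_i$. Its coordinate $i$ then remains 1. There are therefore at most $\ell$ exceptional steps, and at most $\ell$ old elements receive different final strings.

The final families differ by one insertion and lie in a universe of size $2^{O(\ell^2)}$. Composing with the assignment of Berger et al. proves both bounds. ∎

### Proof of Theorem 3.1

Create an *instance* $(\sigma,j)$ for each $1\le j\le N_G(\sigma)$. The *requests* for a symbol $\sigma$ are:

- the triples $(\sigma',j,a)$ such that $(\sigma',j)$ is an instance and part $a$ of the production of $\sigma'$ has symbol $\sigma$;
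- the pairs $(\mathrm{root},j)$, for $j$ up to the number of components with start symbol $\sigma$.

There are exactly $N_G(\sigma)\le n$ requests. Use Lemma 3.4 to answer them bijectively with the instances of $\sigma$.

This defines a forest whose leaves are $(\bullet,1),\dots,(\bullet,n)$. Each symbol has only one production, so the forest is isomorphic to the derivation forest of $G$. The models at its roots define a graph $f(G)\cong G$ on the leaves, which we identify with $[n]$. The construction uses only isomorphism-invariant counts. Hence $f$ is a canonization.

Let $G,G'$ differ by one edit. By Lemma 3.3, their request sets differ by $O^*(\ell^4)$ requests in total, including $O(1)$ root requests. Apply Lemma 3.4 to the deletions and then the insertions. Only $O^*(\ell^7)$ requests are new, absent, or answered differently. Call these *changed*.

An edge of $f(G)$ joins two different parts in the model of a unique instance. Its endpoints are found by following two chains of requests down to leaves. If neither chain contains a changed request, the same labeled edge belongs to $f(G')$. Otherwise the edge leaves the node set of an instance answering a changed request. Each such instance has $O^*(\ell)$ boundary edges.

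Thus $O^*(\ell^8)$ edges of $f(G)$ are missing from $f(G')$, and conversely. A label can change colour only if its leaf answers a different request. The stretch is therefore $O^*(\ell^8)$. The polynomial-time version of Lemma 3.4 gives the second statement. ∎

## Appendix E. Proof of Theorem 2.2 and Corollary 3.5

### Proof of Theorem 2.2(a)

Let $k\ge2$ bound the treewidth and the second-largest degree. A graph $G$ in the class has at most one node of degree greater than $k$. If this node exists, delete its edges, add a special flag to its colour, and add a different flag to the colours of its former neighbours. The resulting graph $G^\circ$ belongs to $\mathcal G_k$ and determines $G$. One edit of $G$ causes $O(k)$ edits of $G^\circ$, because a node acquires or loses its special status only at degree $k+1$.

Canonize $G^\circ$ by Theorem 3.1. If there is a special node, exchange its label with label 1, which changes $O(k)$ entries. Then restore its edges and remove the flags.

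When both graphs of an edit have a special node, the restored edges differ only at labels whose flags differ. When only one does, restoration changes $O(k)$ entries. The stretch thus grows by a constant factor. Since $O^*(\ell^8)=O(\log^9n)$, part (a) follows. ∎

### Proof of Theorem 2.2(b)

Put $N=\lfloor n/2\rfloor$. If the second-largest degree is unbounded, the class contains two disjoint stars on $N$ nodes each, with or without an additional isolated node. Lemma 2.3 applies with $s=\lfloor N/3\rfloor-1$ and gives stretch $\Omega(n)$.

If the treewidth is unbounded, every planar graph is a minor of a member of the class (Robertson and Seymour, 1986). A minor of maximum degree three is also a topological minor. The class therefore contains every planar graph of maximum degree three.

Let $H$ be a square wall on $N-O(\sqrt N)$ nodes, padded to $N$ nodes by a path attached at a node of degree two. The wall is covered by $\Theta(\sqrt N)$ disjoint rows of nearly equal length, and has $\Theta(\sqrt N)$ disjoint columns meeting every row. For a small constant $\delta>0$, deleting $\delta\sqrt N$ edges leaves nine tenths of the rows and at least one column intact. For large $N$, they lie in a component with more than $2N/3$ nodes. Lemma 2.3 gives stretch $\Omega(\sqrt n)$. ∎

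### Proof of Corollary 3.5

A common induced subgraph on $n-r$ nodes gives $d(G,H)\le(2k+1)r$. Remove all labels involved in a difference between $f(G)$ and $f(H)$. This proves the first statement.

For the second, the network's output depends only on the labeled graph. A label farther than $\Lambda$ from every difference has the same final state in both forms. There are $O(k^\Lambda C\,d(G,H))$ other labels, and each contributes at most $2B$.

Finally, let node $j$ output the tensor product of its one-hot label with the vector consisting of its one-hot colour and the sum of its neighbours' one-hot labels. The sum readout then lists the colours and adjacency matrix of $f(G)$, which determine $G$ up to isomorphism. ∎
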